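# Trading Dimension for Curvature: An Exact Law for Generalization in Hyperbolic Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic representations are used on the premise that curvature can do the work of dimension. For Lipschitz learning, this premise has rested on a comparison of upper bounds. We prove that the exchange can be carried out, and we determine exactly when. Consider a ball of radius $R$ in the $d$-dimensional space of curvature $-\kappa$. Up to an error independent of $R$, every 1-Lipschitz function on it is an average of functions of fixed features, each with values in a hyperbolic *plane* of curvature $-(d-1)^2\kappa$. All Lipschitz constants are at most $1+\epsilon$, and the features nearly preserve the generalization gap of every distribution and every sample. The curvature is optimal. So are, for fixed $\epsilon$, the order $d\ln(\sqrt\kappa R)$ of the number of planes and the order $(\ln d)/\sqrt\kappa$ of the error. More generally, a geodesic space admits such representations if and only if it is Gromov-hyperbolic and its volume entropy is at most that of the target.

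## 1 Introduction

Hierarchical data can often be represented in very few hyperbolic dimensions [18], [20], and neural networks have been designed to operate on such representations [9]. For trees this is well understood. They embed in the hyperbolic plane with distortion close to one [21], and the gain over Euclidean representations can be measured in sample complexity [19]. Much less is known for negatively curved data of higher dimension.

Alvarado, Löbel and Petrache [1] bounded the generalization error of Lipschitz classes on balls of the space $M^d_\kappa$ of dimension $d$ and curvature $-\kappa$. The leading factor in their bound depends on $\sqrt\kappa\,d$. They concluded that curvature and dimension are interchangeable, and proposed general Gromov-hyperbolic spaces as the next case. However, equal worst-case bounds do not show that a task in one space can be solved in the other. There are also reasons to doubt it. Topology forbids continuous embeddings into lower dimension. Kolmogorov's superposition theorem [15] avoids this obstacle by using several features, but in Euclidean space Vitushkin's obstruction rules out a Lipschitz version (see [16]).

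We show that in negative curvature the exchange is possible at large scales. Our main contributions are the following:

- We characterize the geodesic spaces $X$ whose Lipschitz functions, or equivalently whose generalization gaps, can be reproduced almost isometrically by Lipschitz features in $M^{d'}_{\kappa'}$. They are exactly the Gromov-hyperbolic spaces of volume entropy at most $(d'-1)\sqrt{\kappa'}$ (Theorem 3.4). The target may also be a regular tree or a hyperbolic group, and entropy is a complete invariant among all these geometries. For model spaces the invariant is $(d-1)\sqrt\kappa$, which corrects the product in [1].
- We determine the cost of passing from dimension $d\ge3$ to dimension two. On large balls, $\Theta(d\ln(\sqrt\kappa R))$ planes and an additive error $\Theta((\ln d)/\sqrt\kappa)$ are necessary and sufficient (Theorem 3.5). For a given distribution, a single random plane suffices (Corollary 3.7).

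The closest earlier results are geometric. Bonk and Schramm [4] embed hyperbolic spaces of bounded growth in a model space, but this never lowers the dimension. Buyalo, Dranishnikov and Schroeder [6] embed hyperbolic groups in finite products of binary trees. This controls distances between points up to a constant factor, but not functions or distributions. Gartland's stochastic embeddings in trees [10] do control distributions up to a constant factor. His maps are required to be Lipschitz only on average, and neither their number nor the growth of the target is optimized. Slicing hyperbolic distributions along real-valued features was proposed in [3].

Our proofs borrow randomly shifted grids from [13], the idea of a diary with pages of bounded length from [6], and the correction of residuals from [15]. The converse results use ideas from [2], [5] and [11].

## 2 Preliminaries

**Notation.** All metrics are denoted by $\rho$, and balls are closed. The letter $C$ denotes absolute constants, and $C_d,c_d>0$ depend only on $d$. We write $\mathbb H^d=M^d_1$. The rooted tree with unit edges and $q$ children per vertex is $\mathbb T_q$, with distance $|u-v|$.

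**Learning model.** As in [1], losses are Lipschitz functions on a ball $\mathcal Z$, and we normalize their Lipschitz constant to 1. For probability measures on $\mathcal Z$, put
$$W(\mu,\nu):=\sup_{f\ 1\text{-Lipschitz}}\Big(\int f\,d\mu-\int f\,d\nu\Big).$$
For finitely supported measures this is the optimal transport cost. The worst generalization error of a sample $Z^{(n)}$ from $\mathcal D$ is
$$\mathsf{Gap}(\mathcal D,Z^{(n)}):=W\Big(\mathcal D,\frac1n\sum_{i=1}^n\delta_{Z_i}\Big).$$
If $\phi$ is $L$-Lipschitz and $\phi\mu$ denotes the image measure, then
$$W(\phi\mu,\phi\nu)\le L\,W(\mu,\nu).\tag{2.1}$$

**Superpositions and slicings.** Let $\phi_1,\dots,\phi_m:\mathcal Z\to Y$ be $L$-Lipschitz, with $L\ge1$. They form an *$(L,E)$-superposition scheme* of width $m$ if for every 1-Lipschitz $f:\mathcal Z\to\mathbb R$ there are $L$-Lipschitz functions $g_j:Y\to\mathbb R$ with
$$\Big\|f-\frac1m\sum_{j=1}^m g_j\circ\phi_j\Big\|_\infty\le E.\tag{2.2}$$
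The features $\phi_j$ do not depend on $f$. They form an *$(L,E)$-slicing* if for all $\mu,\nu$,
$$W(\mu,\nu)\le\frac Lm\sum_{j=1}^mW(\phi_j\mu,\phi_j\nu)+2E.\tag{2.3}$$
Integrating (2.2) shows that a superposition scheme is a slicing.

**Hyperbolic spaces.** Four points can be split into two pairs in three ways. Adding the two distances in each splitting gives numbers $S_1\le S_2\le S_3$, and we call $S_3-S_2$ the *defect* of the quadruple. A space is *Gromov-hyperbolic* if its defects are bounded.

A *cocompact hyperbolic space* is a proper geodesic Gromov-hyperbolic space on which a non-elementary discrete group acts properly and cocompactly by isometries. Examples are the model spaces, regular trees of degree at least three, and Cayley graphs of non-elementary hyperbolic groups.

**Growth of balls.** Let $N(A,s)$ be the least number of balls of radius $s$ that cover $A$. The *volume entropy* of $X$ is
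$$h(X):=\inf_{s>0}\ \limsup_{r\to\infty}\frac1r\ln\sup_{x\in X}N(B(x,r),s).$$
The volume of a ball in $\mathbb H^d$ is proportional to $\int_0^r\sinh^{d-1}t\,dt$. Hence $h(M^d_\kappa)=(d-1)\sqrt\kappa$, and in $\mathbb H^d$ we have $N(B(x,r),1)\le C^de^{(d-1)r}$.

We partition each cocompact hyperbolic space $Y$ into *cells*, the Voronoi cells of a maximal $\frac12$-separated set. Cells have diameter at most 1. A ball of radius $r$ meets at most $e^{(h(Y)+o(1))r}$ cells, uniformly in its center.

**Known results.** We use the following facts.

**(F1)** [4, Thm. 1.1] Let $X$ be geodesic and Gromov-hyperbolic with $h(X)<\infty$, so that it has bounded growth at some scale. After rescaling $X$, there are $p\ge2$, $\beta\ge0$ and a map $\iota:X\to\mathbb H^p$ that changes distances by at most $\beta$. Its image is $\beta$-dense in a convex set.

**(F2)** Let $Y$ be cocompact hyperbolic, with $h=h(Y)$ and a base point. For $\zeta,\eta\in\partial Y$, let $(\zeta|\eta)$ be the Gromov product and $\zeta(t)$ a ray from the base point to $\zeta$. There is a constant $c_Y$ such that
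$$(\zeta|\eta)\ge\min\{(\zeta|\zeta'),(\zeta'|\eta)\}-c_Y,\qquad \big|\rho(\zeta(s),\eta(t))-s-t+2\min\{s,t,(\zeta|\eta)\}\big|\le c_Y.$$
By Coornaert [7], $h>0$, and $c_Y$ can be chosen so that some probability measure on $\partial Y$ gives each set $V(\zeta,t):=\{\eta:(\zeta|\eta)\ge t\}$, $t\ge0$, a mass between $e^{-h(t+c_Y)}$ and $e^{-h(t-c_Y)}$. The constant $c_Y$ scales like a length.

**(F3)** (Gromov; see [8].) A geodesic space whose asymptotic cones are all real trees is Gromov-hyperbolic. In particular, this holds if quadruples of diameter at most $\Delta$ have defect $o(\Delta)$.

**(F4)** (Waist theorem [12], [17].) Every continuous map from a round sphere $S^p$ to $\mathbb R^k$, $k<p$, has a fiber whose $\theta$-neighborhood has at least the measure of the $\theta$-neighborhood of an equatorial $S^{p-k}$, for all $\theta>0$.

**(F5)** [14] A Lipschitz map from a subset of a metric space to $\mathbb T_q$ extends to the whole space with the same constant.

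**(F6)** A compactly supported probability measure on a hyperbolic plane has a *centerpoint*: every closed half-plane containing this point has mass at least $1/3$. This is the Euclidean centerpoint theorem, read in the Klein model.

## 3 Superpositions and generalization in negative curvature

We first recall that the target contains trees of nearly full entropy.

**Lemma 3.1.** *Let $Y$ be cocompact hyperbolic, $\ell\ge5c_Y$ and $q\le e^{h(Y)(\ell-5c_Y)}$. There is an $(\ell+c_Y)$-Lipschitz map $\tau:\mathbb T_q\to Y$ with $\rho(\tau u,\tau u')\ge\ell(|u-u'|-3)$ for all vertices $u,u'$.*

*Proof.* We attach a boundary point $\zeta_v$ to each vertex, starting arbitrarily at the root. For $v$ of depth $j$, take a maximal subset of $V(\zeta_v,j\ell+3c_Y)$ with pairwise products less than $(j+1)\ell$. The sets $V(\eta,(j+1)\ell)$ around its points cover $V(\zeta_v,j\ell+3c_Y)$. By (F2) it therefore has at least $q$ points, and we assign $q$ of them to the children of $v$. Put $\tau(v)=\zeta_v(j\ell)$ and map edges to geodesics. These have length at most $\ell+c_Y$.

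Induction on $|u-v|$ gives $(\zeta_v|\zeta_u)\ge j\ell+2c_Y$ for every descendant $u$ of $v$. Suppose $u,u'$ descend from different children of $v$. Two applications of the first inequality in (F2) then give $(\zeta_u|\zeta_{u'})<(j+1)\ell+2c_Y$. Hence $\rho(\tau u,\tau u')\ge\ell(|u-u'|-2)-5c_Y$. If one vertex is an ancestor of the other, compare distances to the base point. □

The next theorem is the main construction. It gives a map that is Lipschitz everywhere, and whose failure to preserve distances can be charged to individual points.

**Theorem 3.2.** *Let $X$ be geodesic and Gromov-hyperbolic, let $Y$ be cocompact hyperbolic with $h(X)\le h(Y)$, and let $0<\epsilon\le1/100$. There are $T,m_0>0$ such that for every $o\in X$ there exist a random $(1+12\epsilon)$-Lipschitz map $\phi:X\to Y$ and a random function $D:X\to[0,\infty]$ with the following properties.*

*(i) For all $x,x'\in X$,*
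$$(1-\epsilon)\rho(x,x')\le\rho(\phi x,\phi x')+T\big(18+D(x)+D(x')\big).$$

*(ii) For all $x\in X$ and $u\ge0$, we have $\mathbb P[D(x)>u]\le e^{-u}$.*

*(iii) If $m\ge m_0\ln(2+R/T)$, there are $m$ realizations $(\phi_j,D_j)$ such that every $x\in B(o,R)$ has $D_j(x)=0$ for at least $(1-\epsilon)m$ indices $j$.*

*For $X=\mathbb H^d$ and $Y=M^2_{(d-1)^2}$, one can take $1\le T\le C\epsilon^{-2}\ln(d/\epsilon)$ and $m_0\le C\epsilon^{-3}d$.*

*Proof.* **Step 1: coordinates.** Rescale $X$ and $Y$ by the same factor and take $\iota,p,\beta$ from (F1). For $X=\mathbb H^d$, take the identity. Put $h=h(Y)$.

Write $\mathbb H^{p+1}=\mathbb R^p\times\mathbb R$ with metric $e^{2t}|dz|^2+dt^2$. Vertical lines are geodesics, and
$$2\sinh\tfrac12\rho\big((z,t),(z',t)\big)=e^t|z-z'|,\qquad \sinh\rho\big((z,t),(z',t')\big)\ge e^t|z-z'|.\tag{3.1}$$
Realize $\mathbb H^p$ as the hemisphere $|z|^2+e^{-2t}=1$, with $\iota(o)=(0,0)$, and let $S=\iota(X)$. Each $(z,t)\in S$ has $|z|\le1$ and $t\ge0$. By convexity of the distance, the segment from $(z,0)$ to $(z,t)$ stays within 1 of the geodesic from $(0,0)$ to $(z,t)$. It therefore stays within $1+\beta$ of $S$.

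Choose $T$ so that $\Lambda:=e^T$ is an integer and
$$T\ge C_0\epsilon^{-2}\ln(p/\epsilon),\qquad \epsilon T\ge\beta+5c_Y+1/h,\tag{3.2}$$
where $C_0$ is a large absolute constant. Step 2 imposes one more lower bound on $T$. Put $w=(1-\epsilon)T$.

**Step 2: grids and labels.** For $k\ge1$, let $\mathcal G_k$ be a grid of half-open cubes of side $\Lambda^{-k}$ in $\mathbb R^p$, shifted uniformly at random. The shifts are independent. Let $\Sigma_k$ be the union of the faces of $\mathcal G_k$, and let $\mathcal G_0=\{[-1,1]^p\}$. By (3.1), two points with $t=kT$ lying over the same cube of $\mathcal G_k$ are within $\ln(9p)$ of each other.

Say that $Q'\in\mathcal G_k$ *follows* $Q\in\mathcal G_{k-1}$ if some $(z,t)\in S$ has $z\in Q\cap Q'$ and $t\ge kT$. We claim that, for large $T$, at most $e^{(1+2\epsilon)hT}$ cubes follow any $Q$.

Fix one such point $(z_0,t_0)$. For every other one, $(z,kT)$ is within $T+\ln(9p)$ of $(z_0,(k-1)T)$, and both of these points are within $1+\beta$ of $S$. So the points $(z,kT)$ lie within $1+\beta$ of the image of a ball of $X$ of radius $r=T+\ln(9p)+2+3\beta$. Cover that ball by balls of radius $s_0$. By (3.1), the number of followers is at most
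$$(e^{s_0+1+2\beta}+2)^p\,\sup_xN(B(x,r),s_0).$$
Since $h(X)\le h$, the claim holds for a suitable $s_0$ and all large $T$. For $X=\mathbb H^d$ and $s_0=1$, the bound is at most $(Cd)^de^{(d-1)T}$, so (3.2) already suffices. This gives the stated bound on $T$.

Label the followers of each cube by distinct binary strings of length $a:=\lceil(1+2\epsilon)hT/\ln2\rceil$. Put $a'=\lceil a/(1-\epsilon)\rceil$ and $q=2^{a'+1}$, so that $\ln q\le(1+7\epsilon)hT$. Lemma 3.1 with $\ell=(1+8\epsilon)T$ gives a $(1+9\epsilon)T$-Lipschitz map $\tau:\mathbb T_q\to Y$.

**Step 3: a Lipschitz map to a tree.** For $k\ge1$, call $Q\in\mathcal G_k$ *kept* if
$$\operatorname{dist}(Q,\Sigma_i)\ge\Lambda^{-k}\sinh w\quad\text{for all }1\le i<k,$$
and put $H_Q=Q\times[kT,\infty)$. A kept cube lies in a single cube of each of $\mathcal G_1,\dots,\mathcal G_{k-1}$. So the sets $H_Q$ of kept cubes are nested or disjoint. Together with a root, they are the vertices of a tree $\mathcal T$ with unit edges. If $H_{Q'}\subsetneq H_Q$, then (3.1) and $T\ge w$ give $\rho(H_{Q'},H_Q^c)\ge w$.

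Let $u_Q(x)=\min\{1,\rho(x,H_Q^c)/w\}$. Define $\psi:\mathbb H^{p+1}\to\mathcal T$ by starting at the root and, for each kept $Q$ with $x\in H_Q$, traversing the fraction $u_Q(x)$ of the edge leading to $Q$. All these fractions except possibly the last equal 1. Thus $\psi$ is well defined, and
$$|\psi x-\psi x'|=\sum_Q|u_Q(x)-u_Q(x')|.$$
Each summand is at most $1/w$ times the length of the part of the geodesic $[x,x']$ inside $\{0<u_Q<1\}$. These sets are pairwise disjoint. Hence $\psi$ is $1/w$-Lipschitz.

**Step 4: bounding the degree.** An edge of $\mathcal T$ may skip many levels, so $\mathcal T$ has unbounded degree. We record the skipped information with a delay.

For $x=(z,t)\in S$, let $K=\lfloor t/T\rfloor$. The cubes containing $z$ at levels $0,\dots,K$ follow one another. Their labels form a word of $aK$ bits, whose first $ak$ bits determine the cube at level $k$. Let $l_1<\dots<l_J$ be the levels in $[1,K]$ at which the cube is kept. Put $l_0=b_0=0$ and
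$$b_j=\min\{b_{j-1}+a',\ a\,l_j\}.$$
The $j$-th *page* of $x$ consists of bits $b_{j-1}+1,\dots,b_j$ of its word. There are fewer than $q$ possible pages, so the $J$ pages describe a vertex $v(x)$ of $\mathbb T_q$.

The first $j$ pages depend only on the kept cube at level $l_j$, because it determines all earlier cubes. The kept cubes with $H_Q\cap S\neq\emptyset$ form, with the root, a subtree containing $\psi(S)$. The pages map this subtree to $\mathbb T_q$, sending edges to edges. Composing with $\psi\circ\iota$, we obtain $\chi:X\to\mathbb T_q$ with
$$|\chi x-\chi x'|\le(\rho(x,x')+\beta)/w,\qquad|\chi x-v(\iota x)|\le1.$$
On a maximal $T$-separated subset of $X$, the map $\chi$ is $(1+\epsilon)/w$-Lipschitz. Extend this restriction by (F5) to $\tilde\chi$, which is within 3 of $\chi$. If $\beta=0$, simply take $\tilde\chi=\chi$. Then $\phi:=\tau\circ\tilde\chi$ is $(1+12\epsilon)$-Lipschitz, and $\phi(x)$ is within $5T$ of $\tau(v(\iota x))$.

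**Step 5: proof of (i).** Set $\xi_i=0$ for $i\le0$, and otherwise
$$\xi_i(z)=\#\{k>i:\operatorname{dist}(z,\Sigma_i)<e^w\Lambda^{-k}\}.$$
The set $\Sigma_i$ is a union of coordinate hyperplanes, and $\sinh w+1\le e^w$. So if the cube of $z$ at level $k$ is not kept, then $k\in(i,i+\xi_i(z)]$ for some $i$. For $\iota x=(z,t)$, define
$$D(x)=\sup_{s\ge0}\Big(\sum_{i=K-s}^{K-1}\xi_i(z)-\epsilon s\Big),$$
where $s$ runs over the integers.

For $s\le K$, at most $\epsilon s+D(x)$ levels in $(K-s,K]$ are not kept. To see this, let $s'\ge s$ be least such that every interval $(i,i+\xi_i]$ meeting $(K-s,K]$ has $i\ge K-s'$. The intervals with $K-s'\le i<K$ cover the levels in question, and they also cover $(K-s',K-s]$. The number of those levels is thus at most $\epsilon s'+D(x)-(s'-s)\le\epsilon s+D(x)$.

Taking $s=K-l_i$ gives $(1-\epsilon)(K-l_i)\le J-i+D(x)$. For each $j$ there is $i\le j$ with $b_j=al_i+a'(j-i)$. Since $(1-\epsilon)a'\ge a$, we obtain
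$$(1-\epsilon)(K-b_j/a)\le J-j+D(x).\tag{3.3}$$

Now suppose that $v=v(\iota x)$ and $v'=v(\iota x')$ share exactly their first $j$ pages, so that $|v-v'|=J+J'-2j$. The two points have the same $b_j$, and they lie over the same cube at level $k=\lfloor b_j/a\rfloor$. Join them by moving vertically to $t=kT$ and then across. By (3.3),
$$(1-\epsilon)\rho(x,x')\le T\big(|v-v'|+D(x)+D(x')\big)+4T+\ln(9p)+\beta.$$
Here $\ln(9p)+\beta\le T$. Lemma 3.1 and Step 4 give $T|v-v'|\le\rho(\phi x,\phi x')+13T$. This proves (i).

**Step 6: proof of (ii) and (iii).** Define $\xi_i'\ge\xi_i$ by replacing $e^w$ with $2e^w$. For fixed $z$ these variables are independent, and for $l\ge1$,
$$\mathbb P[\xi'_i\ge l]\le4pe^w\Lambda^{-l}\le e^{-\epsilon Tl/2}.$$
Hence $\mathbb Ee^{\epsilon T\xi_i'/4}\le2$. Put $\gamma=\epsilon^2T/32$. Markov's inequality and (3.2) give
$$\mathbb P\Big[\sum_{i=K-s}^{K-1}\xi_i'(z)\ge\frac{\epsilon s}2+u\Big]\le2^se^{-\epsilon^2Ts/8-\epsilon Tu/4}\le e^{-2\gamma s-u}.\tag{3.4}$$
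Summing over $s\ge1$ proves (ii).

Points of $B(o,R)$ have $K\le K_*:=2+R/T$. Suppose $D(x)>0$, as witnessed by a window of length $s'\le K$. Let $s$ be the power of two in $[s',2s')$, and round $z$ to $z'\in\Lambda^{-K-s}\mathbb Z^p$. Then $\xi_i'(z')\ge\min\{\xi_i(z),s\}$ for $i<K$. So the event in (3.4) with $u=0$ occurs for $(K,s,z')$. This event depends on $z'$ only modulo $\Lambda^{s-K}\mathbb Z^p$, which leaves $\Lambda^{2sp}$ events for each pair $(K,s)$.

Take $m$ independent copies of the grids, and put
$$r_s=m\,e^{1-\gamma s}+\frac{2spT+\ln(4K_*^2)}{\gamma s}.$$
By the Chernoff bound, a given event occurs in at least $r_s$ copies with probability at most
$$\big(m\,e^{1-2\gamma s}/r_s\big)^{r_s}\le e^{-\gamma sr_s}\le\frac{\Lambda^{-2sp}}{4K_*^2}.$$
There are at most $2K_*^2$ pairs $(K,s)$. So with probability at least $1/2$, every event occurs in fewer than $r_s$ copies. In that case, for each $x\in B(o,R)$, summing over the powers of two $s<2K_*$ gives
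$$\#\{j:D_j(x)>0\}\le\sum_sr_s\le\frac{\epsilon m}2+C\epsilon^{-2}p\ln K_*.$$
This proves (iii) with $m_0=C\epsilon^{-3}p$. □

For the converse results we need to know that the features of a slicing cannot all compress the same set.

**Lemma 3.3.** *Let $\phi_1,\dots,\phi_m$ be an $(L,E)$-slicing of a ball of radius $R\ge1$ over a cocompact hyperbolic space. For every finite $(2E+2L)$-separated subset $A$ of the ball, some $\phi_j(A)$ meets at least $|A|/(6L^2R^2)$ cells.*

*Proof.* We may assume $|A|\ge2$. Choose $M\ge|A|/3$ disjoint pairs in $A$. Let $\mu$ be uniform on one random point of each pair, chosen independently, and let $\nu$ be uniform on the other points of the pairs. Then $W(\mu,\nu)\ge2E+2L$. By (2.3), $\mathbb EW(\phi_j\mu,\phi_j\nu)\ge2$ for some $j$.

Suppose $\phi_j(A)$ meets $N$ cells. In a cell that receives $k$ of the $2M$ points, the two masses differ by at most $\sqrt k/M$ in expectation. By Cauchy–Schwarz, these differences add up to at most $\sqrt{2N/M}$. Match mass inside cells at cost at most 1, and move the excess over a distance at most $2LR$. This gives $2\le1+LR\sqrt{2N/M}$, and the claim follows. □

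We can now characterize the spaces in which the exchange is possible.

**Theorem 3.4.** *Let $X$ be any geodesic metric space and $Y$ a cocompact hyperbolic space. The following are equivalent.*

*(a) $X$ is Gromov-hyperbolic and $h(X)\le h(Y)$.*

*(b) For every $L>1$ there is $E$ such that every ball of $X$ has an $(L,E)$-superposition scheme over $Y$.*

*(c) For every $L>1$ there is $E$ such that every ball of $X$ has an $(L,E)$-slicing over $Y$.*

*When these conditions hold, width $O(\ln(2+R))$ suffices for balls of radius $R$, and we say that $X$ reduces to $Y$.*

*Proof.* (a)⇒(b). Let $\mathcal Z=B(o,R)$, take the maps of Theorem 3.2(iii), and put $G_j=\{x\in\mathcal Z:D_j(x)=0\}$. Given a 1-Lipschitz $f$, define
$$g_j(y)=\inf_{x\in G_j}\Big\{f(x)+10T+\frac{\rho(y,\phi_jx)}{1-\epsilon}\Big\},\tag{3.5}$$
with $g_j=0$ if $G_j$ is empty. This function is $(1-\epsilon)^{-1}$-Lipschitz. By Theorem 3.2(i), $|f-g_j\circ\phi_j|\le10T$ on $G_j$. On all of $\mathcal Z$, the function $f-g_j\circ\phi_j$ is 3-Lipschitz.

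Any two points both lie in $G_j$ for all but $2\epsilon m$ indices. So the residual $u=f-\frac1m\sum_jg_j\circ\phi_j$ satisfies
$$|u(x)-u(x')|\le20T+6\epsilon\rho(x,x').$$
It follows that $u$ is within $20T$ of the $6\epsilon$-Lipschitz function $f_1(x)=\inf_{x'}\{u(x')+6\epsilon\rho(x,x')\}$.

Repeat the argument with $f_1/(6\epsilon)$, and continue. After $k$ rounds the remaining function is $(6\epsilon)^k$-Lipschitz. For large $k$ it is within $T$ of a constant on $\mathcal Z$, and we absorb that constant in the outer functions. Summed over the rounds, the outer functions have Lipschitz constant at most $(1-\epsilon)^{-1}(1-6\epsilon)^{-1}$, and the error is at most $20T/(1-6\epsilon)+T$. We have obtained a $(1+12\epsilon,23T)$-superposition scheme.

(b)⇒(c) was noted after (2.3).

(c)⇒(a). By Lemma 3.3, a $(2E+2L)$-separated subset of a ball of radius $R$ has at most $6L^2R^2e^{(h(Y)+o(1))LR}$ points. Hence $h(X)\le Lh(Y)$ for every $L>1$.

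To prove hyperbolicity, we express the defect through transport costs, in the spirit of [11]. For a splitting $\pi=\{x_1,x_2\}\{x_3,x_4\}$ of a quadruple, put
$$P_\pi=W(\delta_{x_1},\delta_{x_2})+W(\delta_{x_3},\delta_{x_4})+2W\Big(\frac{\delta_{x_1}+\delta_{x_2}}2,\frac{\delta_{x_3}+\delta_{x_4}}2\Big).$$
This is the sum $S_i$ of the splitting $\pi$ plus the smaller of the other two sums. Its three values are $S_1+S_2$, $S_1+S_2$ and $S_1+S_3$. So the defect equals $\max_{\pi,\pi'}(P_\pi-P_{\pi'})$.

Take a slicing of a ball containing the quadruple, and let $\bar P_\pi$ be the average of the same quantity over its $m$ images. If $\delta$ bounds the defects in $Y$, then $\bar P_\pi\le\bar P_{\pi'}+\delta$. By (2.3) and (2.1),
$$P_\pi\le L\bar P_\pi+8E\le L^2P_{\pi'}+L\delta+8E.$$
A quadruple of diameter at most $\Delta$ therefore has defect at most $4(L^2-1)\Delta+L\delta+8E$. Since $L>1$ is arbitrary, the defect is $o(\Delta)$, and (F3) applies. □

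Next we determine the cost of reducing a model space to a plane.

**Theorem 3.5.** *Let $d\ge3$, let $\mathcal Z$ be a ball of radius $R$ in $M^d_\kappa$, and let $Y$ be the hyperbolic plane of curvature $-(d-1)^2\kappa$.*

*(i) For $0<\epsilon\le1$, there is a $(1+\epsilon,E)$-superposition scheme of $\mathcal Z$ over $Y$ with*
$$m\le C\epsilon^{-3}d\ln(2+\sqrt\kappa R),\qquad\sqrt\kappa E\le C\epsilon^{-2}\ln(d/\epsilon).$$

*(ii) There is $R_0(d)$ such that, if $\sqrt\kappa R\ge R_0(d)$, every $(2,E)$-slicing of $\mathcal Z$ over $Y$ with $\sqrt\kappa E\le(\sqrt\kappa R)^{1/2}$ satisfies*
$$m\ge C^{-1}d\ln(\sqrt\kappa R),\qquad\sqrt\kappa E\ge\tfrac14\ln d-40.$$

*Proof.* Rescale so that $\kappa=1$, and put $h=d-1$. Part (i) follows from the proof of (a)⇒(b), applied with $\epsilon/100$ and the explicit constants of Theorem 3.2.

For (ii), recall that a sphere of radius $r$ in $\mathbb H^d$ is intrinsically a round sphere of radius $\sinh r$. Let $\sigma$ be its uniform probability measure.

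**The error.** Take the sphere concentric with $\mathcal Z$ that has $\sinh r=\sqrt d$. Let $y_0$ be a centerpoint of $\phi_j\sigma$. The distance from $\phi_j(x)$ to a half-plane whose boundary contains $y_0$ is 2-Lipschitz in $x$. By the Poincaré inequality, its variance is at most $4d/(d-1)\le6$. It vanishes with probability at least $1/3$, so its mean is less than 5.

Two perpendicular lines through $y_0$ bound four half-planes, and the distance to $y_0$ is at most the sum of the distances to these four. So $\mathbb E\rho(\phi_jx,\phi_jx')\le40$ for independent $x,x'\sim\sigma$. With probability $1/2$, the points $x,x'$ subtend an obtuse angle at the center, and then $\cosh\rho(x,x')\ge\cosh^2r>d$. Averaging (2.3) over pairs of Dirac masses gives $\frac12\ln d\le80+2E$.

**Crowded sets.** Put $k=\max\{1,\lfloor h/3\rfloor\}\ge d/6$. We claim that if $r$ is large in terms of $d$, then for any $k$ of the features, every sphere of radius $r$ in $\mathcal Z$ contains a 1-separated set of at least $e^{hr/4}$ points whose image under each of these features has diameter at most 4.

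A unit ball has $\sigma$-measure at most $C_de^{-hr}$. So it suffices to find a set of measure at least $e^{-0.7hr}$ with such images. For $h\ge3$, apply (F4) to the joint map into $Y^k\cong\mathbb R^{2k}$. The 1-neighborhood of a suitable fiber has measure at least $c_de^{-2kr}\ge c_de^{-2hr/3}$, as required.

For $h=2$ we have $k=1$, and we use a random separator as in [2]. Let $\phi$ be the feature and $y_0$ a centerpoint of $\phi\sigma$. By spherical isoperimetry, for every line through $y_0$, the points mapped within distance 2 of that line have measure at least $e^{-r}/C$. A uniformly random line through $y_0$ passes within 2 of a point $y$ with probability at most $Ce^{-2\rho(y,y_0)}$. The annulus $t\le\rho(y,y_0)<t+1$ is covered by $Ce^{2t}$ unit balls. Hence, if $\theta$ is the supremum of the $\phi\sigma$-masses of unit balls,
$$e^{-r}/C\le\int e^{-2\rho(\phi x,y_0)}\,d\sigma(x)\le Cr\theta+e^{-2r}.$$
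Thus $\theta>e^{-1.4r}$ for large $r$, which proves the claim.

**The width.** Let $A$ be a maximal $(2E+4)$-separated subset of $\mathcal Z$. By Lemma 3.3, there are an index $j$ and a cell into which $\phi_j$ maps between 1 and $24R^2$ points of $A$. Give these points color $j$, remove them, and repeat. No pair consisting of an index and a cell is used twice. In the end all of $A$ is colored, and each $\phi_j$ maps at most $24R^2$ points of color $j$ into any cell.

Split the colors into $I=\lceil m/k\rceil$ groups of size at most $k$, and put $R_i=40^{-i}R$. Suppose that $R_I\ge3\sqrt R$. As in Brown's lemma [5], we construct nested balls $B(x_i,R_i)$, starting with $\mathcal Z$, such that the $i$-th ball contains no point with a color from the first $i$ groups.

Given $x_i$, let $r=R_i/2\ge\sqrt R$. Take a crowded set for the next group on the sphere of radius $r$ around $x_i$. Suppose that each crowded point is within $r/20$ of a point with some color $j$ from that group. The image of this colored point under $\phi_j$ lies in a ball of radius $4+r/10$ that depends only on $j$. Each colored point serves at most $C_de^{hr/20}$ crowded points. Hence
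$$e^{hr/4}\le k\cdot24R^2\cdot e^{(h+o(1))(4+r/10)}\cdot C_de^{hr/20},$$
which is false for $R\ge R_0(d)$. So some crowded point has no such colored point within $r/20=R_{i+1}$, and we take it as $x_{i+1}$.

The last ball has radius at least $3\sqrt R\ge2E+4$ and contains no point of $A$. This contradicts the maximality of $A$. Therefore $40^I>\sqrt R/3$, and $m>k(I-1)\ge C^{-1}d\ln R$. □

The tradeoff between curvature and dimension is now an immediate consequence of Theorem 3.4.

**Corollary 3.6.** *Two cocompact hyperbolic spaces reduce to one another if and only if they have the same volume entropy. Moreover, $M^d_\kappa$ reduces to $M^{d'}_{\kappa'}$ if and only if*
$$(d-1)\sqrt\kappa\le(d'-1)\sqrt{\kappa'}.$$

For example, $M^4_1$ and $M^2_9$ reduce to one another. The space $M^4_1$ does not reduce to $M^2_4$, although these two have the same value of $\sqrt\kappa\,d$.

Finally, we state the consequences for learning.

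**Corollary 3.7.** *Let $\mathcal Z,Y,\epsilon,E$ and the features $\phi_j$ be as in Theorem 3.5(i).*

*(i) For every distribution $\mathcal D$ on $\mathcal Z$ and every sample, the planar gaps $\mathsf{Gap}_j:=\mathsf{Gap}(\phi_j\mathcal D,\phi_jZ^{(n)})$ satisfy*
$$\frac{\max_j\mathsf{Gap}_j}{1+\epsilon}\le\mathsf{Gap}(\mathcal D,Z^{(n)})\le\frac{1+\epsilon}m\sum_{j=1}^m\mathsf{Gap}_j+2E.$$

*(ii) There is a single random $(1+\epsilon)$-Lipschitz map $\phi:M^d_\kappa\to Y$ with the following property. For every distribution $\mathcal D$ on $M^d_\kappa$ and $0<\delta<1$, with probability at least $1-\delta$, every 1-Lipschitz predictor $f$ has a $(1+\epsilon)$-Lipschitz counterpart $g:Y\to\mathbb R$ with*
$$\mathbb E_{x\sim\mathcal D}\,|f(x)-g(\phi x)|\le\frac{C\ln(d/\epsilon)\ln(2/\delta)}{\epsilon^2\sqrt\kappa}.$$

*Proof.* Part (i) follows from (2.1) and (2.3).

For (ii), rescale to $\kappa=1$ and apply Theorem 3.2 with $\epsilon'=\epsilon/100$. The function $D$ is jointly Borel in $x$ and the shifts, and $\mathbb Ee^{D(x)/2}\le2$. By the inequalities of Jensen and Markov, $\int D\,d\mathcal D\le2\ln(2/\delta)$ with probability at least $1-\delta$. Put $e(x)=T(9+D(x))/(1-\epsilon')$ and, as in (3.5),
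$$g(y)=\inf_x\Big\{f(x)+e(x)+\frac{\rho(y,\phi x)}{1-\epsilon'}\Big\}.$$
Theorem 3.2(i) gives $|f-g\circ\phi|\le e$ pointwise, and it remains to integrate. □

## 4 Conclusions and future work

For Lipschitz learning at large scales, volume entropy decides whether one negatively curved geometry can replace another. The replacement preserves both the available predictors and the generalization gap, for every distribution and every sample. Among geodesic spaces, Gromov hyperbolicity is necessary for it.

Dimension remains visible in two costs. The exchange is valid only above the scale $(\ln d)/\sqrt\kappa$, and a uniform exchange needs on the order of $d\ln(\sqrt\kappa R)$ planes. Theorem 3.5 shows that neither cost can be removed.

Several questions remain open. We have not optimized the dependence on $\epsilon$, and we have determined the optimal width only for planar targets. Our features are also built from grids. It would be useful to know whether hyperbolic neural networks of moderate size can compute features with the same guarantees.
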